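\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathcal{V}}

\begin{document}
\title{Covert Timing on Poisson Packet Channels\\ with a Secret Codebook: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jack sends packets to Steve as a Poisson process of rate $\lambda$ during $[0,T]$. Alice may delay these packets, and wants their timing to carry a message to Bob, who shares a secret codebook with her and sits behind a queue with service rate $\mu>\lambda$. The warden Willie must not notice. Soltani, Goeckel, Towsley, and Houmansadr proved that Alice can convey on the order of $\lambda T$ bits when the service times are exponential. Their proof combines a covert buffering phase, a limit theorem for random walks, and the coding theorem for the queue. We give a short, self-contained proof that relies on none of the three. Time is cut into frames with lengths proportional to $1,4,9,\ldots$, and the packets that arrive in one frame leave in the next, at times read from the codebook. Alice thus never lacks a packet. Covertness follows from one comparison of Poisson distributions, and reliability from the volume of a simplex. The proof yields every rate below $\lambda\log(\mu/\lambda)$ nats per second, for any i.i.d.\ service times of mean $1/\mu$, with Willie's advantage and Bob's error probability both vanishing as $T\to\infty$. The same Poisson comparison gives the achievability part of the square root law for packet insertion, which we also reprove.
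\end{abstract}

\section{Introduction}

Encryption conceals what is said, whereas covert communication conceals that anything is said at all. On a Gaussian channel this is expensive: only order $\sqrt n$ bits can be hidden in $n$ channel uses \cite{bash}. A packet link offers more room, because the timing of its ordinary traffic is already random.

Anantharam and Verd\'u \cite{av} showed that the timing capacity of an exponential server of rate $\mu$, at output rate $\lambda<\mu$, is $\lambda\log(\mu/\lambda)$ nats per second. Other proofs appear in \cite{sv06,coleman}. Mukherjee and Ulukus \cite{mu} attained this rate covertly, given enough secret key, for a transmitter who chooses all packet times freely. A relay has the harder task, since she cannot release a packet before it reaches her. Causal embedding by means of a discrete-time queue is studied in \cite{ezz}.

Soltani, Goeckel, Towsley, and Houmansadr \cite{sgth} considered a relay, Alice, on a Poisson stream in two scenarios. In the first, she inserts packets, and the number she can hide is of order $\sqrt{\lambda T}$. In the second, she only delays packets, and their main result \cite[Theorem~2]{sgth} is that she can covertly send order $\lambda T$ bits through an exponential server. Their codewords fix all release times in advance, so Alice may be caught with an empty buffer. She therefore spends a fraction $\psi$ of the time covertly collecting packets. A relative entropy bound controls this phase, a Chernoff bound and the limit law for the maximum of a random walk control the buffer, and decoding is delegated to \cite{av}. The resulting rate is $(1-\psi)\lambda\log(\mu/\lambda)$, where $1-\psi$ tends to zero as the covertness requirement is tightened. The extensions in \cite{renewal,finger} use the same two phases and the same random walk. We know of no other proof.

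Here the codeword decides \emph{where} packets are placed within a frame, and Jack's traffic decides \emph{how many} there are. In each frame Alice sends exactly the packets she received in the preceding one, so there is no buffer to analyze. Her packet counts are independent Poisson variables whose means are nearly those Willie expects, which gives covertness. Bob does not know the counts, but they have only $e^{o(T)}$ plausible values, and he averages over them. No coding theorem is quoted: the proof needs only elementary properties of the Poisson process, the law of large numbers, and the inequalities of Markov and Cauchy--Schwarz. It also removes the factor $1-\psi$ (Theorem~\ref{t2}).

Several ingredients are borrowed. The model and the secret random codebook are from \cite{sgth}. Holding packets until an interval ends is familiar from timing jammers \cite{gh}. Decoding by total service time, and its validity for non-exponential servers, are due to Sundaresan and Verd\'u \cite{sv00}. Lemma~\ref{l1} is a volume form of the classical time reversal of a queue \cite{reich,pg}. That reversal preserves both volume and busy time is also used in \cite[Lemma~3.1]{fgz}, and a related rate-distortion problem is solved in \cite{cks}. Fact~\ref{f1} is the standard Hellinger bound, and averaging over an unknown parameter is standard in universal decoding. Our contribution is the construction with growing frames and the short proof that it makes possible.

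Section~\ref{s2} fixes the model. Section~\ref{s3} states the Poisson comparison and, for completeness, treats packet insertion. Section~\ref{s4} proves the main theorem.

\section{System Model and Metrics}\label{s2}

\subsection{System Model}
Jack's packets reach Alice as a Poisson process of rate $\lambda>0$ on $[0,T]$. Their contents are independent of their timings. Willie watches the stream leaving Alice during $[0,T]$ and knows her scheme, apart from any secret key. All limits are taken as $T\to\infty$ with the rates and the service distribution fixed. Logarithms are natural.

In Scenario~1, Alice may only add packets to the stream, and Willie sees only timings. Bob recognizes and removes the added packets.

In Scenario~2, Willie also sees contents. Alice may only delay Jack's packets, keeping their order, and she shares with Bob a secret random codebook that is used for one message. After passing Willie, the packets enter a first-in first-out single-server queue. Its service times are i.i.d.\ with mean $1/\mu<1/\lambda$, and are independent of the traffic and the codebook. (In \cite{sgth} they are exponential.) The queue starts either empty or in equilibrium, and in the latter case its initial state is independent of the codebook and of Jack's traffic after time $0$. Bob must decode from the codebook and the departure times in $[0,T]$.

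\subsection{Hypothesis Testing}
Willie tests $H_0$ (Alice leaves the stream alone) against $H_1$ (she runs her scheme). Let $\PP_0$ and $\PP_1$ be the corresponding laws of his observation, averaged over the secret codebook if there is one. Write $\VV(P,Q)=\sup_A|P(A)-Q(A)|$ for total variation distance. By this definition, the false alarm and missed detection probabilities of every test satisfy
\begin{equation}\label{test}
\PP_{FA}+\PP_{MD}\ge 1-\VV(\PP_0,\PP_1).
\end{equation}
Recall that applying the same randomized map to two laws does not increase $\VV$.

\subsection{Covertness}
A scheme is \emph{covert} at level $\epsilon>0$ if every test has $\PP_{FA}+\PP_{MD}\ge1-\epsilon$. As in \cite{sgth}, Alice must be able to meet any prescribed level when $T$ is large.

\subsection{Reliability}
In Scenario~2, let $\PP_e$ be the probability that Bob fails to output Alice's message, taken over the traffic, the codebook, and the queue, and maximized over messages. A scheme is \emph{reliable} if $\PP_e\to0$.

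\section{Covert Packet Insertion (Scenario 1)}\label{s3}

Both scenarios use the following bound, which is proved in the Appendix.

\begin{fact}\label{f1}
Let $p$ and $q$ be the laws of two vectors of independent Poisson variables, with nonnegative means $u_1,\ldots,u_K$ and $v_1,\ldots,v_K$. Then
\[
\VV(p,q)^2\le\sum_{k=1}^K\left(\sqrt{u_k}-\sqrt{v_k}\right)^2.
\]
\end{fact}

The next result is \cite[Theorem~1]{sgth}; see also \cite{insertion}. We keep the construction and the counting detector of those papers. The result is not needed in Section~\ref{s4}.

\begin{thm}\label{t1}
In Scenario~1, for each $\epsilon\in(0,1)$, Alice can be covert at level $\epsilon$ while inserting at least $\epsilon\sqrt{\lambda T}$ packets with probability tending to one. Conversely, if a scheme inserts at least $m=\omega(\sqrt{\lambda T})$ packets with probability tending to one, then Willie has a test with $\PP_{FA}+\PP_{MD}\to0$.
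\end{thm}

\begin{proof}
\emph{(Achievability)}

\textbf{Construction}: Alice inserts packets as an independent Poisson process of rate $m/T$, where $m=2\epsilon\sqrt{\lambda T}$.

\textbf{Analysis}: By Chebyshev's inequality, she inserts at least $m/2$ packets with probability tending to one. Under either hypothesis, the observed points are i.i.d.\ uniform given their number. Hence Fact~\ref{f1} gives
\[
\VV(\PP_0,\PP_1)\le\sqrt{\lambda T+m}-\sqrt{\lambda T}\le\frac{m}{2\sqrt{\lambda T}}=\epsilon .
\]

\emph{(Converse)} Willie declares $H_1$ when he counts more than $\lambda T+m/2$ packets. A false alarm requires Jack's own count to differ from $\lambda T$ by at least $m/2$. So does a missed detection, provided Alice has inserted at least $m$ packets. Chebyshev's inequality gives $\PP_{FA}+\PP_{MD}\le 8\lambda T/m^2+o(1)\to0$.
\end{proof}

\section{Covert Timing Channel Using Growing Frames (Scenario 2)}\label{s4}

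The server is busy for only about a fraction $\lambda/\mu$ of the time. Bob can therefore discard any proposed arrival times that would have kept it busy much longer. Fix $\beta\in(0,1)$, and let $d=(d_1,d_2,\ldots)$ be a sequence in $[0,T]$. We say that a set of times $a_1<\cdots<a_n$ \emph{fits} $d$ if
\[
a_i\le d_i\quad(1\le i\le n)
\qquad\text{and}\qquad
\operatorname{length}\Big(\bigcup_{i=1}^n[a_i,d_i]\Big)\le\beta T.
\]
Lemma~\ref{l1} shows that random times seldom fit. Theorem~\ref{t2} then builds the code.

\begin{lem}\label{l1}
For any fixed $d$, a set of $n\ge1$ independent uniform points of $[0,T]$ fits $d$ with probability at most $\beta^n$.
\end{lem}

\begin{proof}
Put $r_i=\min(d_i,a_{i+1})-a_i$ for $1\le i\le n$, with $a_{n+1}=\infty$. The map $a\mapsto r$ preserves volume in $\mathbb{R}^n$. Indeed, if we replace $a_1,\ldots,a_n$ by $r_1,\ldots,r_n$ in that order, each step reflects one coordinate and shifts it by a function of the others.

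If $a_1<\cdots<a_n$ fits $d$, then $r_i\ge0$, and the intervals $[a_i,a_i+r_i)\subseteq[a_i,d_i]$ are disjoint. Thus $r$ lies in the simplex $\{r\ge0:\sum_i r_i\le\beta T\}$, whose volume is $(\beta T)^n/n!$. The sorted sample has density $n!/T^n$, and the product of these two numbers is $\beta^n$.
\end{proof}

\begin{thm}\label{t2}
In Scenario~2, fix $0<R<\lambda\log(\mu/\lambda)$. Alice can reliably send one of $M=\lceil e^{RT}\rceil$ messages to Bob during $[0,T]$ in such a way that, for every message and every test,
\[
\PP_{FA}+\PP_{MD}\ge1-\sqrt{3\lambda}\,T^{-1/4}.
\]
In particular, she can send $\Theta(\lambda T)$ bits covertly and reliably.
\end{thm}

\begin{proof}
\textbf{Construction}: (\emph{Frames and Codebook}) Let $K=\lceil T^{3/4}\rceil$. Cut $[0,T]$ into consecutive frames $I_1,\ldots,I_K$, where $I_k$ has length $\delta k^2$ and
\[
\delta=\frac{T}{1^2+\cdots+K^2}\le\frac{3T}{K^3}.
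\]
For each message $w$ and each frame $I_k$, the codebook holds a sequence of uniform points of $I_k$. All these points are independent. For a vector $c=(c_1,\ldots,c_K)$ of nonnegative integers, let $x(w,c)$ be the set formed by taking, for each $k$, the first $c_k$ points of the sequence for $w$ and $I_k$.

Let $p$ be the law of the frame counts of a rate-$\lambda$ Poisson process. These counts are independent Poisson variables with means $\lambda\delta k^2$, and given the counts, the points are independent and uniform in their frames. Therefore:
\begin{quote}
$(*)$ If $c$ is drawn from $p$ independently of the codebook, then $x(w,c)$ is a Poisson process of rate $\lambda$ on $[0,T]$.
\end{quote}

(\emph{Encoder}) Let $C_1=0$, and for $k\ge2$ let $C_k$ be the number of packets that Alice receives during $I_{k-1}$. To send $w$, she releases Jack's packets, in order, at the times $x(w,C)$. This is always possible, because when $I_k$ begins she knows $C_k$ and holds exactly $C_k$ packets. The packets received during $I_K$ are forwarded after time $T$.

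(\emph{Decoder}) Choose $\alpha\in(0,\lambda)$ and $\beta\in(\lambda/\mu,1)$ with $R<\alpha\log(1/\beta)$. Let $G$ be the set of count vectors with $\alpha T\le\sum_kc_k\le2\lambda T$. Then
\begin{equation}\label{count}
|G|\le(2\lambda T+1)^K=e^{o(T)}.
\end{equation}
Bob lets $d_i$ be the time of the $i$th departure, with $d_i=T$ if there are fewer than $i$ departures in $[0,T]$. He outputs a message $v$ with the highest score
\[
S_v=\sum_{c\in G}p(c)\,\mathbf{1}\{x(v,c)\text{ fits }d\}.
\]

\textbf{Analysis}: (\emph{Covertness}) Fix the message $w$, and let $q$ be the law of $C$. The entries of $C$ are independent Poisson variables with means $\lambda\delta(k-1)^2$. Each term in Fact~\ref{f1} therefore equals $\lambda\delta$, and
\begin{equation}\label{tv}
\VV(p,q)\le\sqrt{K\lambda\delta}\le\frac{\sqrt{3\lambda T}}{K}\le\sqrt{3\lambda}\,T^{-1/4}.
\end{equation}
The randomized map $c\mapsto x(w,c)$ takes $q$ to the law of the timings under $H_1$ and, by $(*)$, takes $p$ to their law under $H_0$. Under both hypotheses the same independent contents are attached in the same order. Hence $\VV(\PP_0,\PP_1)\le\VV(p,q)$, and \eqref{test} gives the stated bound.

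(\emph{Reliability}) Suppose first that the queue starts empty. Bob's output is a function of $C$, the codebook, and the service times, and these are independent. By \eqref{tv}, changing the law of $C$ from $q$ to $p$ changes his error probability by $o(1)$. We may thus assume that $C$ has law $p$.

Consider the true message. Write $x(w,C)=\{a_1<\cdots<a_N\}$, where $N$ is Poisson with mean $\lambda T$. We have $a_i\le d_i$, and the server is busy throughout $[a_i,d_i)$. So the length of $\bigcup_{i\le N}[a_i,d_i]$ is at most the total service time $B$ of these $N$ packets. By the law of large numbers, $N/T\to\lambda$ and $B/T\to\lambda/\mu<\beta$ in probability. Hence, with probability $1-o(1)$, we have $C\in G$ and $x(w,C)$ fits $d$, and then $S_w\ge p(C)$.

Now consider $v\ne w$, whose part of the codebook is independent of $(C,d)$. By $(*)$, $\EE[S_v\mid C,d]$ is the probability that a fresh rate-$\lambda$ Poisson process has between $\alpha T$ and $2\lambda T$ points and fits the given $d$. Conditioning on its number of points and applying Lemma~\ref{l1}, we get
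\begin{equation}\label{wrong}
\EE[S_v\mid C,d]\le\beta^{\alpha T}.
\end{equation}
Markov's inequality gives $\PP(S_v\ge p(c)\mid C=c)\le\beta^{\alpha T}/p(c)$. A union bound over $v\neq w$ now yields
\[
\PP_e\le o(1)+(M-1)\sum_{c\in G}p(c)\,\frac{\beta^{\alpha T}}{p(c)}
\le o(1)+|G|\,e^{-(\alpha\log(1/\beta)-R)T},
\]
which tends to zero by \eqref{count}.

If the queue starts in equilibrium, it holds an unknown number $J$ of earlier packets. Bob then adds up the scores computed from the shifted sequences $(d_{j+1},d_{j+2},\ldots)$ for all integers $0\le j\le T$. Both $J$ and the initial workload are finite, with laws that do not depend on $T$. So the argument for the true message holds with $j=J$ and with that workload added to $B$. The bound \eqref{wrong} grows by a factor of at most $T+1$, and again $\PP_e\to0$.

(\emph{Number of Covert Bits}) The message carries $\log_2M\ge RT/\log2$ bits. The choice $R=\frac12\lambda\log(\mu/\lambda)$, for example, gives at least $\frac12\lambda T\log_2(\mu/\lambda)$ bits.
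\end{proof}

\section{Conclusion}
We have reproved both theorems of \cite{sgth} from first principles. For the timing channel, letting Jack's traffic set the number of packets in each frame satisfies the causality constraint automatically, and costs Bob only a factor $e^{o(T)}$ in a union bound. With a secret codebook and i.i.d.\ service times of mean $1/\mu<1/\lambda$, every rate below $\lambda\log(\mu/\lambda)$ is achieved covertly and reliably. As in \cite{sgth}, the timing result is an achievability statement, and the size of the shared secret is not restricted.

\appendix
\paragraph{Proof of Fact~\ref{f1}}
Let $h=\sum_k(\sqrt{u_k}-\sqrt{v_k})^2$. For a single coordinate, with the convention $0^0=1$,
\[
\sum_{j\ge0}\sqrt{\frac{e^{-u}u^j}{j!}\cdot\frac{e^{-v}v^j}{j!}}
=e^{-(u+v)/2+\sqrt{uv}}=e^{-(\sqrt u-\sqrt v)^2/2}.
\]
Multiplying over the coordinates gives $\rho:=\sum_c\sqrt{p(c)q(c)}=e^{-h/2}$. Since $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$, the Cauchy--Schwarz inequality yields
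\[
\VV(p,q)^2=\frac14\Big(\sum_c|p(c)-q(c)|\Big)^2\le\frac14(2-2\rho)(2+2\rho)=1-e^{-h}\le h.
\]

\end{document}
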